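# Adaptive Learning of a Hidden Hypergraph with a Constant Fraction of Lies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden hypergraph on $t$ vertices with at most $s$ edges of size at most $\ell$ can be found with $s\ell\log_2t\,(1+o(1))$ adaptive edge-detecting queries. We study this problem when an adversary may falsify a fraction $\tau$ of the answers. For all $s$ and $\ell$ we characterize the critical fraction $\tau^*$ beyond which learning is impossible. For fixed $\ell\ge3$ and $s\to\infty$ we prove that $\tau^*\sim(\ell/2s)^{\ell/2}$, and that the optimal rate is exactly the Hamming bound $(1-h(\tau))/(s\ell)$ for all $\tau\le(1-o(1))\tau^*$. For $\ell\le2$ the Hamming bound is attained up to a constant multiple of $\tau^*$.

## 1 Introduction

We begin with notation. Put $[t]=\{1,\dots,t\}$, and let $h$ be the binary entropy function. A *hypergraph* $H$ on $V=[t]$ is identified with its set of edges. Edges are nonempty. No edge contains another, since the larger one could not be detected. The *active* vertices are those lying in some edge, and they form the set $V(H)$. A set is *independent* if it contains no edge. We write $H(S)=0$ if $S$ is independent and $H(S)=1$ otherwise.

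### 1.1 Statement of the problem

Let $\mathcal F(t,s,\ell)$ consist of the hypergraphs on $[t]$ with at most $s$ edges, each of size at most $\ell$. Put $k=s\ell$, so that $\log_2|\mathcal F(t,s,\ell)|=k\log_2t+O(1)$ as $t\to\infty$. By a *matching* we mean a set of pairwise disjoint edges of size exactly $\ell$.

A hypergraph $H\in\mathcal F(t,s,\ell)$ is hidden. A deterministic adaptive algorithm submits queries $S\subseteq V$, and the true answer to $S$ is $H(S)$. An adversary may replace up to $r$ answers by *lies*, and the algorithm must identify $H$ in every case. Queries may be repeated.

Let $N^a(t,s,\ell,\tau)$ be the least $N$ such that $N$ queries suffice against $r=\lfloor\tau N\rfloor$ lies, or $\infty$ if there is no such $N$. The *asymptotic rate* is
$$R^a(s,\ell,\tau)=\limsup_{t\to\infty}\frac{\log_2t}{N^a(t,s,\ell,\tau)}.$$

Sect. 2 reviews earlier work, including the related theory of codes with feedback. Sect. 3 contains our theorems, the algorithms and the proofs.

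## 2 Previous Results

D'yachkov, Vorobyev, Polyanskii and Shchukin [1] proved that $R^a(s,\ell,0)=1/(s\ell)$. Their algorithm locates each active vertex by a binary search and uses exhaustive checks between the searches. The number of checks does not depend on $t$, so it does not affect the rate.

Such checks are unavoidable. Angluin and Chen [2] obtained a lower bound of order $(2s/\ell)^{\ell/2}$ by hiding one edge among $\ell$ cliques. For $s\ge\ell$, Abasi, Bshouty and Mazzawi [3] gave an algorithm with $O((3e)^\ell(\ell s)^{\ell/2+1.5}+s\ell\log t)$ queries. With a constant fraction of lies, a check needs about $\tau N$ repetitions to be trusted, and the checks enter the leading term.

Errors have been studied in other models, such as persistent wrong answers [4] and, for $\ell=1$, independent random noise [5]. We know of no earlier determination of $R^a(s,\ell,\tau)$ for $s,\ell\ge2$ at any $\tau>0$ where it is positive.

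### 2.1 Codes with Feedback

Searching for a single vertex with lies is equivalent to binary error-correcting coding with feedback; see the survey [6]. By results of Berlekamp [7] and Zigangirov [8], the optimal rate is $1-h(\tau)$ for $\tau\le(3-\sqrt5)/4$. It then follows a tangent line to zero at $\tau=1/3$. There the questioner can split the candidates arbitrarily, which edge-detecting queries cannot do.

Our proofs borrow several ideas.

- Exponential weights with median questions go back to [7, 9, 10]. The constants in (2) below also appear in graph search [11].
- Capped weights were used in [12], and inequality (4) is standard in online learning [13].
- Certifying a majority vote underlies the extended teaching dimension [14]. Definition 1 is a weighted relative of that notion.
- Reading errors from the weight of a block is used for the Z-channel in [15].

## 3 New Results

**Definition 1.** Nonnegative weights $\nu_H$ on a family of hypergraphs are *lopsided* if, for every query $S$, one of the sets $\{H:H(S)=0\}$ and $\{H:H(S)=1\}$ has total weight at most $1$. They form a *core* if, in addition, all $\nu_H\le1$. Let $\kappa(s,\ell)$ be the supremum of the total weights of cores in $\mathcal F(t,s,\ell)$, over all $t$. Put $\tau^*(s,\ell)=1/\kappa(s,\ell)$.

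We first state two upper bounds on the rate. The first is the usual counting bound.

**Theorem 1.** *For $\tau\le1/2$,*
$$R^a(s,\ell,\tau)\le\frac{1-h(\tau)}{s\ell}.\tag{1}$$
*If $\tau>\tau^*(s,\ell)$, then no algorithm exists for large $t$, and so $R^a(s,\ell,\tau)=0$.*

The next theorem shows that $\tau^*$ is the exact threshold and evaluates it.

**Theorem 2.** *For all $s,\ell\ge1$, the rate is positive when $\tau<\tau^*(s,\ell)$, and (1) is an equality for all sufficiently small $\tau$. If $\ell$ is fixed and $s\to\infty$, then*
$$\tau^*(s,\ell)=(1+o(1))\Big(\frac{\ell}{2s}\Big)^{\ell/2}\ \text{ for }\ell\ge3,\qquad \tau^*(s,\ell)=\Theta(1/s)\ \text{ for }\ell\le2.$$

Our main result is that (1) remains an equality almost up to the threshold.

**Theorem 3.** *For every $\ell\ge3$ and $\varepsilon>0$ there is $s_0$ such that, for all $s\ge s_0$,*
$$R^a(s,\ell,\tau)=\begin{cases}\dfrac{1-h(\tau)}{s\ell}&\text{if }\ 0\le\tau\le(1-\varepsilon)(\ell/2s)^{\ell/2},\\[2mm]0&\text{if }\ \tau\ge(1+\varepsilon)(\ell/2s)^{\ell/2}.\end{cases}$$
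*For $\ell\le2$, (1) is an equality for all $s$ and all $\tau\le\gamma/s$, where $\gamma>0$ is an absolute constant.*

Thus for $\ell\ge3$ the whole fall from the Hamming bound to zero happens in a window of relative width $o(1)$. We do not determine the rate inside this window, or between $\gamma/s$ and $\tau^*$ when $\ell\le2$. We count only queries, not computation.

Two facts lie behind Theorem 3. First, the presence of an edge can be verified at no cost, by the same queries that locate its vertices. Second, verifying that no further edge exists is expensive only for hypergraphs with few active vertices, and these need fewer queries to locate.

**Proof of Theorem 1.** Different pairs consisting of a hypergraph and a set of $r$ lie positions give different answer sequences. Hence $|\mathcal F(t,s,\ell)|\binom Nr\le2^N$, which yields (1).

Now take a core $\nu$ of weight $W>1/\tau$. It remains a core when $t$ grows. Let $r_H$ be $r$ minus the number of answers contradicting $H$, and call $H$ *alive* if $r_H\ge0$. Put $\Psi=\sum\nu_H\max(r_H,0)$.

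While $\Psi>0$, the adversary can keep two hypergraphs alive and lose at most $1$ from $\Psi$ per query. If two hypergraphs have $r_H\ge1$, it gives an answer that contradicts weight at most $1$. If only one has, it answers according to another alive hypergraph, and only one term of $\Psi$ can change.

Therefore $N\ge W\lfloor\tau N\rfloor$. This bounds $N$ independently of $t$, which is impossible for large $t$. $\square$

### 3.1 The weight of a core

In this subsection all edges have size at most $\ell$, and implied constants depend only on $\ell$.

Put nonnegative weights on the independent sets of size at most $j$ of a hypergraph $F$, so that the subsets of any independent set weigh at most $1$ in total. Let $\chi_j(F)$ be the largest possible total weight, and let $\chi_j(m)$ be its supremum over $|F|\le m$. Then $\chi_0(m)=1$. Also $\chi_j(m)\le\ell^m$, because every independent set lies in a set obtained by deleting one vertex from each edge.

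We will use the following observation. If a random independent set contains each member of some collection with probability at least $p$, then that collection weighs at most $1/p$.

**Lemma 1.** *For lopsided weights on $\mathcal F(t,s,\ell)$ of total $W>\ell+2$, there is a hypergraph $F$ with edges of size at most $\ell$ and the following properties.*

*(a) For every $S$, the hypergraphs with $H(S)\ne F(S)$ weigh at most $1$.*

*(b) For every $e\in F$, those with $e\notin H$ weigh at most $\ell+1$.*

*(c) Those having an edge that is independent in $F$ weigh at most $\chi_\ell(F)$. They include all $H\supsetneq F$.*

*(d) For a core with $W>(s+1)(\ell+1)$, we have $|F|\le s$. The hypergraphs $H\not\supseteq F$ then weigh at most $s(\ell+1)$, and the others at most $1+\chi_\ell(F)$.*

**Proof.** The answer of the weighted majority is monotone in $S$. Let $F$ consist of the minimal sets with majority answer $1$. This gives (a).

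For $e\in F$, choose $\min(|e|,\ell+1)$ vertices $v\in e$, and consider the queries $e$ and $e\setminus\{v\}$. A hypergraph that agrees with $F$ on all of them has an edge inside $e$ containing every chosen vertex. Such a hypergraph exists because $W>\ell+2$. Hence $|e|\le\ell$ and that edge is $e$, which proves (b).

For (c), move the weight of each such $H$ to one of its edges that is independent in $F$, and apply (a). Part (d) follows from (b) and (c), since no $H$ contains $s+1$ edges. $\square$

The next lemma shows that the clique construction of [2] is asymptotically extremal for $\chi_\ell$.

**Lemma 2.** *For $1\le j\le\ell$ and $m\to\infty$, we have $\chi_j(m)\le(1+o(1))(2m/j)^{j/2}$.*

**Proof.** For an independent set $J$, let $F/J$ be the hypergraph on $V\setminus J$ formed by the minimal sets among $e\setminus J$, $e\in F$. The sets containing $J$ weigh at most $\chi_{j-|J|}(F/J)$. In particular, for an independent vertex $v$,
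$$\chi_j(F)\le\chi_j(|F|-\deg v)+\chi_{j-1}(F/v).$$
A vertex that forms an edge by itself can simply be deleted.

We use induction on $j$. Fix $\varepsilon>0$ and a large $m_0$, and put $g(m)=(1+\varepsilon)(2m/j)^{j/2}$. We show by induction on $m$ that $\chi_j(m)\le g(m)+\ell^{m_0}$.

Let $F$ have $m>m_0$ edges, none of size one, and put $n=\sqrt{2m/j}$. For $i=1,2$,
$$g(m)-g(m-in)=(1+\varepsilon+o(1))\,i\,n^{j-1}.$$
So the inductive step is complete if some $v$ has $\deg v\ge in$ and $\chi_{j-1}(F/v)\le(i+o(1))n^{j-1}$. Let $\Gamma$ be the adjacency matrix of the graph formed by the edges of size two, and let $\lambda$ be its largest eigenvalue.

*Case 1: some $v$ has $\deg v\ge2n$.* Take $i=2$. The bound on $\chi_{j-1}(F/v)$ is trivial for $j=1$. For $j\ge2$ it follows from $(j/(j-1))^{(j-1)/2}<2$.

*Case 2: $\lambda\ge n$.* Let $v$ carry the largest entry of a nonnegative eigenvector for $\lambda$. The row sums of $\Gamma$ and $\Gamma^2$ at $v$ are at least $\lambda$ and $\lambda^2$. So $v$ has at least $n$ neighbours in the graph, and at least $n^2/2=m/j$ edges meet these neighbours. In $F/v$ the neighbours become edges of size one. After deleting them, at most $m(j-1)/j$ edges remain. Hence $\chi_{j-1}(F/v)\le(1+o(1))n^{j-1}$, and we take $i=1$.

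*Case 3: $\lambda<n$ and all degrees are less than $2n$.* Here we bound $\chi_j(F)$ directly, by a weighted form of the familiar random-priority construction of independent sets.

The vector $z=\sum_{i\ge0}n^{-i-1}\Gamma^i\mathbf 1$ is positive and satisfies
$$1+z_v+\sum_{u\sim v}z_u=(n+1)z_v.$$
Take independent exponential variables $\xi_v$ of rates $z_v$, and one more, $\xi_0$, of rate $1$. Let $X$ consist of the vertices $v$ with $\xi_v<\xi_0$ and $\xi_v<\xi_u$ for all $u\sim v$. Then $X$ contains no edge of size two. For a nonempty set $J$ containing no such edge,
$$\Pr(J\subseteq X)=\prod_{v\in J}z_v\int_{[0,\infty)^J}\exp(-\Lambda(y))\,dy,$$
$$\Lambda(y)=\sum_{v\in J}z_vy_v+\max_{v\in J}y_v+\sum_{u\notin J}z_u\max_{v\in J,\ v\sim u}y_v,$$
where an empty maximum is $0$. Replacing each maximum by a sum turns $\Lambda$ into $(n+1)\sum z_vy_v$, and increases it by a factor of at most $|J|$. Therefore
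$$(n+1)^{-|J|}\le\Pr(J\subseteq X)\le|J|^{|J|}(n+1)^{-|J|}.$$

Delete from $X$ all vertices of the edges contained in $X$. The result is independent. Let $I$ be an independent set with $|I|\le j$ in which every pair lies in at most $\sqrt n$ edges. If $I\subseteq X$, then $I$ loses a vertex only if some edge $e\subseteq X$ with $|e|\ge3$ meets $I$. There are $O(n)$ candidates for $e$ with $|e\setminus I|\ge2$, and $O(\sqrt n)$ with $|e\setminus I|=1$. So $I$ survives with probability at least $(1-O(n^{-1/2}))(n+1)^{-|I|}$. These sets weigh at most $(1+o(1))n^j$.

Every other set contains one of $O(m/\sqrt n)=O(n^{3/2})$ pairs. The sets through a given pair weigh at most $\chi_{j-2}(m)=O(n^{j-2})$. Thus $\chi_j(F)\le(1+o(1))n^j\le g(m)$. $\square$

Put $K=(2s/\ell)^{\ell/2}$.

**Lemma 3.** *(a) If $F$ consists of a matching and at most $m$ other edges, then $\chi_\ell(F)=O((m+1)^{\ell/2})$.*

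*(b) Let $\ell\ge2$, $|F|\le s$ and $d_F=\ell|F|-|V(F)|$. Then $\chi_\ell(F)\le(d_F/k+o(1))K$ as $s\to\infty$, uniformly in $F$.*

**Proof.** (a) Delete a random vertex from each edge of the matching. An independent set of size at most $\ell$ survives with probability at least $\ell^{-\ell}$. The surviving sets weigh at most $\chi_\ell(m)$, and Lemma 2 applies.

(b) Fix $D\ge1$. Let $U$ be the set of vertices of degree greater than $D$, and let $m$ be the number of edges inside $U$. Then
$$d_F=\sum_{v\in V(F)}(\deg v-1)+\sum_{e\in F}(\ell-|e|)\ge(1-1/D)\,\ell m.$$
So the subsets of $U$ weigh at most
$$\chi_\ell(m)\le(m/s+o(1))K\le(d_F/k+1/D+o(1))K.$$

For the other sets, take an independent $T\subseteq U$. Sample each vertex of $T\cup(V\setminus U)$ with probability $p=1/(2\ell D)$. Then delete every vertex outside $U$ that lies in a fully sampled edge. The result is independent.

Consider an independent $I\subseteq T\cup(V\setminus U)$ with $|I|\le\ell$. At most $\ell D$ edges meet $I\setminus U$, and each has a vertex outside $I$. So $I$ survives with probability at least $p^\ell/2$, and all such sets weigh at most $2p^{-\ell}$. Moving the weight of each $I\not\subseteq U$ to $I\cap U$ now shows that the sets not contained in $U$ weigh at most $2p^{-\ell}\chi_{\ell-1}(s)=o(K)$. Since $D$ is arbitrary, (b) follows. $\square$

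### 3.2 A potential for searching with lies

For $0<p<1/2$ put
$$x=2(1-p),\qquad c=\log_x\frac{1-p}{p}.\tag{2}$$
Then $1+x^{-c}=2/x$ and $(1-cp)\log_2x=1-h(p)$. The number $c$ takes all values in $(2,\infty)$. As $p\to0$, we have $c\to\infty$ and $cp\to0$. From now on, $\log$, the entropy $\mathrm{Ent}$ and the divergence $D$ are taken to base $x$.

Consider a finite family of hypergraphs $G$ with $|V(G)|\le k$. Each has a *score* $u_G$ and a *price* $c_G\in[c,C]$, which is the amount its score falls per lie. Möbius inversion gives expansions
$$G(S)=\sum_{T\subseteq S}G_T^+,\qquad G(V\setminus S)=\sum_{T\subseteq S}G^-_T.$$
The coefficients vanish unless $T\subseteq V(G)$, and they are at most $2^k$ in absolute value. Let $\phi(G)$ be the vector with coordinates $c_G$, $c_GG_T^+$, $c_GG_T^-$ and $\mathbf 1[T\in G]$, where $T\subseteq V$. Its Euclidean norm is bounded in terms of $k$ and $C$. For a distribution $\mu$, let $\phi(\mu)$ be the mean of $\phi(G)$.

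Given a nonempty compact convex set $P$ of distributions and a large constant $A$, define
$$\Phi(u)=\max_{\mu\in P}\big\{\langle\mu,u\rangle+\mathrm{Ent}(\mu)-A\|\phi(\mu)\|^2\big\}\le\log\sum_Gx^{u_G}.\tag{3}$$
The quadratic term is bounded independently of $|V|$. Its role is to slow the movement of the maximizer, so that even very unbalanced queries make steady progress. Lowering scores or shrinking $P$ cannot increase $\Phi$.

Let $\mu$ be the maximizer. Its support contains the support of every member of $P$, because entropy has infinite slope at zero. The derivative of the objective at $\mu$ towards any $\mu'\in P$ is nonpositive. Expanding the objective about $\mu$ gives, for any vector $\omega$ of penalties,
$$\Phi(u)-\Phi(u-\omega)\ge\min_{\mu'\in P}\big\{\langle\mu',\omega\rangle+D(\mu'\|\mu)+A\|\phi(\mu')-\phi(\mu)\|^2\big\}.\tag{4}$$
We use two lower bounds on the right side:
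$$-\log\sum_G\mu_Gx^{-\omega_G},\qquad\text{and}\qquad\langle\mu,\omega\rangle-\frac{\|\psi\|^2}{4A}\quad\text{if }\omega_G=\langle\psi,\phi(G)\rangle\text{ for all }G.\tag{5}$$
The first follows by dropping the quadratic term and applying Gibbs' inequality. The second follows by dropping the divergence and completing the square.

**Lemma 4.** *Let $0<\delta<1$, and let $A$ be large in terms of $k,C,x,\delta$. Suppose that the weights $c_G\mu_G$ are not lopsided. Then there is a query such that, for either answer, subtracting $c_G$ from the score of every contradicted $G$ lowers $\Phi$ by at least $1-\delta$.*

**Proof.** Put $\pi(S)=\mu\{G:G(S)=1\}$. Since $(1+x^{-c})/2=1/x$, there is $\theta=\theta(x,\delta)>0$ such that any query with $|\pi(S)-1/2|\le\theta$ works, by the first bound in (5). Suppose there is no such query.

Let $J$ be the set of vertices that are active with probability greater than $\theta$. Then $|J|\le k/\theta$. Adding or removing a vertex outside $J$ changes $\pi$ by at most $\theta$, so it cannot carry $\pi$ across $1/2$.

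Take $S$ for which both answers have weight greater than $1$. Put $S'=S\cap J$ if $\pi(S)>1/2$, and $S'=S\cup(V\setminus J)$ otherwise. By monotonicity, the set of hypergraphs giving the less probable answer only grows. The other answer keeps probability above $1/2$, and so has weight at least $c/2\ge1$.

Thus either answer to $S'$ gives penalties with $\langle\mu,\omega\rangle\ge1$. Moreover, $\omega_G$ is a fixed signed sum of at most $2^{|J|}+1$ coordinates of $\phi(G)$. The second bound in (5) completes the proof. $\square$

> **Algorithm 1: Search with prices**
>
> **Data:** a family with prices $c_H$ and integer budgets $r_H\ge0$. If $H$ is hidden, at most $r_H$ lies will be told.
>
> **Result:** the hidden hypergraph.
>
> After each answer, decrease $r_H$ by one for every contradicted $H$. Call $H$ alive if $r_H\ge0$. Use $u_H=c_Hr_H$ and $P=\{\mu:\mu_H\le1/c_H\text{ for all }H\}$.
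>
> 1. While $\sum_{H\text{ alive}}1/c_H\ge1$, ask the query given by Lemma 4.
> 2. While two hypergraphs are alive, ask a query on which they differ.

**Lemma 5.** *Suppose that $\sum\nu_H/c_H<1$ for every core $\nu$ of the family. Then Alg. 1 stops after $n$ queries, where, in terms of the initial budgets,*
$$(1-\delta)n\le\log\sum_Hx^{c_Hr_H}+O(1).$$
*The constant depends only on $k,C,x,\delta$.*

**Proof.** For $\mu\in P$, the weights $\nu_H=c_H\mu_H$ are at most $1$ and satisfy $\sum\nu_H/c_H=1$. So they are not lopsided, and Lemma 4 applies. During Step 1 some member of $P$ is supported on alive hypergraphs. Hence $\Phi\ge-O(1)$, and the step ends.

Let $B$ be the logarithm in the statement, $n'$ the length of Step 1, and $\mathcal A$ the set alive after it. Then $\sum_{\mathcal A}1/c_H<1$, so $|\mathcal A|<C$. If $n'\ge1$, then before the last query of Step 1 there was a member of $P$, supported on alive hypergraphs, equal to $1/c_H$ on $\mathcal A$. Substituting it in (3) shows that the budgets after Step 1 satisfy
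$$\sum_{H\in\mathcal A}r_H\le B-(1-\delta)n'+O(1).$$
This also holds if $n'=0$, since then $\sum r_H\le\max c_Hr_H\le B$. Step 2 takes at most $\sum_{\mathcal A}(r_H+1)$ queries. $\square$

**Proof of Theorem 2.** By Lemma 1(d), $\kappa\le(s+1)(\ell+1)+\chi_\ell(s)$. For lower bounds, unit weights form a core on each of the following families:

- any three hypergraphs;
- the $s+1$ hypergraphs obtained by omitting one of $s+1$ edges of size one;
- for $\ell\ge2$, the $n^\ell$ hypergraphs of [2], which consist of $\ell$ fixed disjoint $n$-vertex cliques and one edge meeting every clique, where $\ell\binom n2<s$.

In the last family, a query either contains an edge of a clique or contains at most one of the additional edges. Together with Lemma 2, these bounds give the stated asymptotics.

If $\tau<1/\kappa$, choose $p$ in (2) so that $c>\kappa$ and $c\tau<1$. Lemma 5 with $c_H=c$ and $r_H=r$ gives $(1-\delta)n\le k\log t+cr+O(1)$. As $\delta$ is arbitrary,
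$$R^a(s,\ell,\tau)\ge(1-c\tau)\log_2x\,/\,k>0.$$
For small $\tau>0$ we may take $p=\tau$, which gives equality in (1). The case $\tau=0$ is [1]. $\square$

The choice $p=\tau$ in this argument needs $\tau$ to be exponentially small in $\kappa$. Theorem 3 reaches $\tau\approx1/\kappa$ and needs a different algorithm.

### 3.3 Proof of Theorem 3

The statement about zero rate follows from Theorems 1 and 2. It remains to attain (1) for $\tau>0$.

**Parameters.** Fix $\ell$ and $0<\varepsilon\le1/8$. Put $\rho=\max(1,\ell/2)$, and let $a\ge12\ell$ be large in terms of $\ell$ and $\varepsilon$. Define
$$\beta=(1-6\varepsilon)k/K,\quad m_1=\alpha s\quad(\ell\ge3);\qquad\beta=\varepsilon/a,\quad m_1=s\quad(\ell\le2).$$
For $\ell\ge3$ we take $\alpha=\alpha(\ell,\varepsilon)>0$ small and then $s$ large. Since $1/\beta$ is a constant multiple of $s^{\rho-1}$, in both cases
$$a\beta\le\varepsilon,\qquad a(m+1)^\rho\le a+\varepsilon m/\beta\quad\text{for all integers }0\le m\le m_1.\tag{6}$$

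Take $p=\tau$ in (2), and assume
$$\tau\le(1-2\varepsilon)\beta/k,\qquad c\ge a,\qquad c\tau\le\varepsilon.$$
For $\ell\ge3$ and large $s$, these conditions hold for all $0<\tau\le(1-8\varepsilon)/K$. For $\ell\le2$, they hold for all $0<\tau\le\gamma/s$ if $\gamma$ is small. It therefore suffices to treat such $\tau$.

Put $L=\log t$. For any $0<\delta<1/2$ and $r\le\beta L$, we construct an algorithm that tolerates $r$ lies and whose length $n$ satisfies
$$(1-2\delta)n\le kL+cr+O(1).\tag{7}$$
From here on, $O(\cdot)$ hides constants independent of $t$ and $r$, and $O_\ell(\cdot)$ hides constants depending only on $\ell$.

This implies the theorem. For $0<\delta'<\varepsilon$, take $N=\lceil(1+\delta')kL/(1-c\tau)\rceil$ and $r=\lfloor\tau N\rfloor$. For large $t$ we have $r\le\beta L$ and $kL+cr\le N-\delta'kL$. So (7) with small $\delta$ gives $n\le N$. Letting $\delta'\to0$ gives the rate $(1-c\tau)\log_2x/k=(1-h(\tau))/k$.

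**Cells and shadows.** After adding inactive vertices, split $V$ into $q=\lceil t^{1-\varepsilon}\rceil$ *cells*, each an ordered set of $w=\lceil t^\varepsilon\rceil$ vertices. The *image* of an edge is the set of cells it meets. The minimal images of the edges of $H$ form its *shadow* $G\in\mathcal F(q,s,\ell)$. A hypergraph and its shadow give the same answers on unions of cells.

For each $G\in\mathcal F(q,s,\ell)$ fix a largest matching $\mathcal M_G\subseteq G$, and put $m(G)=s-|\mathcal M_G|$. Let $d(H)$ be $k$ minus the number of cells that meet $V(H)$. If $G$ is the shadow of $H$, then
$$k-|V(G)|\le\ell\,m(G),\qquad m(G)\le d(H).\tag{8}$$
The first inequality is immediate. For the second, list the images in order of increasing size. Those that bring $\ell$ new cells are minimal and form a matching. Every other image brings at most $\ell-1$ new cells.

**Blocks.** Let $e$ be a set of at most $\ell$ cells, and let $z\in e$. Consider queries consisting of the cells of $e\setminus\{z\}$ and an initial segment of $z$. Say that $v\in z$ *predicts* $1$ if the segment contains $v$, and $0$ otherwise. Let $H$ have shadow $G$.

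- If $e\in G$, the true answer changes from $0$ to $1$ as the segment grows. So the true answers are the predictions of one active vertex in $z$, which we call the *pivot* of $(H,e,z)$.
- If $e\notin G$, then for some $z\in e$ the true answer does not depend on the segment.

For each pair $(e,z)$ we keep counters $f_{e,z}(v)$ of wrong predictions, initially zero. The *mass* of $v$ is $x^{-cf_{e,z}(v)}$, and $Z_{e,z}$ is the total mass of $z$.

> **Algorithm 2: A run on $(e,z)$**
>
> **Data:** the counters $f_{e,z}$ and integers $M$, $b$.
>
> **Result:** $b$ answers and updated counters.
>
> Set $i=0$ and repeat $b$ times:
>
> 1. Ask the query with the shortest segment that holds at least the fraction $i/M$ of the mass. Update the counters.
> 2. After answer $0$, set $i=\min(i+1,M)$. After answer $1$, set $i=\max(i-1,0)$.

**Lemma 6.** *Let $M$ be large in terms of $x$ and $\delta$, and let $b\ge2M/\delta$ be a multiple of $4$.*

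*(a) If one of the two answers occurs fewer than $b/4$ times in a run, then at least $b/4$ answers contradict every vertex of $z$.*

*(b) A run changes the total mass from $Z$ to at most $\max(M,\,Zx^{-(1-\delta)b})$.*

**Proof.** Call a step a *stall* if $i$ does not change. At a stall, either the whole cell gets answer $0$ or the empty segment gets answer $1$. This contradicts every vertex. In case (a), the numbers of zeros and ones differ by more than $b/2$. So there are at least $b/2-M\ge b/4$ stalls.

For (b), assume that the total mass stays above $M$. Each vertex has mass at most $1$, so the fraction $\pi$ of the mass in the segment is within $1/M$ of $i/M$. The answers $0$ and $1$ lower $\log Z$ by
$$g_0(\pi)=-\log(1-\pi+\pi x^{-c}),\qquad g_1(\pi)=-\log(\pi+(1-\pi)x^{-c}),$$
respectively. Both are nonnegative. The two arguments sum to $2/x$, so $g_0(\pi)+g_1(\pi)\ge2$.

A stall lowers $\log Z$ by $c\ge1$. All but at most $M$ of the other steps can be grouped into pairs of moves $i\to i+1$ and $i+1\to i$. Within a pair, the values of $\pi$ differ by at most $2/M$. By uniform continuity, the pair lowers $\log Z$ by at least $2-\delta$. The total decrease is at least $(1-\delta/2)(b-M)\ge(1-\delta)b$. $\square$

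A *block on $e$* consists of one run for each $z\in e$. It is *balanced* if each answer occurs at least $b/4$ times in each run. After an unbalanced block, we restore the counters to their values before the block.

By Lemma 6(a) and the two cases above, a block contains at least $b/4$ lies in each of the following situations, where $G$ is the true shadow:

- the block is balanced and $e\notin G$;
- the block is unbalanced and $e\in G$.

**The first phase.** Each $G\in\mathcal F(q,s,\ell)$ has a *charge* $y_G$, initially zero. A block adds $b/4$ to it in the two situations just listed. A query outside the blocks adds $1$ if its answer contradicts $G$. Call $G$ alive if $y_G\le r$. The true shadow is always alive.

Let $n_G$ be the total length of the balanced blocks on edges of $G$. We use the potential (3) with
$$c_G=c+\varepsilon m(G)/\beta,\qquad u_G=-|V(G)|\log q-c_Gy_G-n_G.$$
Let $F_0$ be the set of edges common to all alive shadows, and let $m$ be the least value of $m(G)$ among them. Let $P$ consist of the distributions on alive shadows that give the shadow $F_0$ probability at most $1-\eta$, where
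$$\eta=\frac\varepsilon\ell\cdot\frac{a+\varepsilon m/\beta}{c+\varepsilon m/\beta}\le\frac\varepsilon\ell.$$
The set $P$ is nonempty while two shadows are alive. It only shrinks with time: $m$ and $\eta$ never decrease, and when $F_0$ changes, its old value is no longer alive.

> **Algorithm 3: Learning the hidden hypergraph**
>
> **Data:** $t,s,\ell$ and $r\le\beta L$.
>
> **Result:** the hidden hypergraph.
>
> 1. While two shadows are alive and $m\le m_1$, find the maximizer $\mu$ in (3) and do the following.
>    - If some $e\notin F_0$ has $\mu\{G:e\in G\}\ge1/2$, perform a block on $e$.
>    - Otherwise, ask the union of cells given by Lemma 4.
> 2. Apply Alg. 1 with the budgets and prices (12) below.

We check that Lemma 4 applies when it is called. Suppose the weights $c_G\mu_G$ were lopsided. Their total is at least $c>\ell+2$, so Lemma 1 gives a hypergraph $F$. Each edge of $F$ is missing with probability at most $(\ell+1)/c\le1/2$. Since no block was chosen, $F\subseteq F_0$. Thus $F$ consists of a matching and at most $m$ other edges.

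Every alive shadow other than $F_0$ strictly contains $F$. By (6), Lemma 1(c) and Lemma 3(a),
$$\frac\varepsilon\ell\,a(m+1)^\rho\le\eta\,(c+\varepsilon m/\beta)\le\chi_\ell(F)=O_\ell((m+1)^\rho).$$
This is false for large $a$.

Blocks also lower $\Phi$. A balanced block lowers every score by at least the length of the block, since $c_Gb/4\ge3\ell b$. An unbalanced block on $e$ lowers $u_G$ by at least $3\ell b\,\mathbf 1[e\in G]$. By (5), it lowers $\Phi$ by at least $3\ell b/2-(3\ell b)^2/(4A)$, which is at least $\ell b$ for large $A$.

Initially $\Phi\le\log\sum_Gq^{-|V(G)|}=O(1)$. Hence, whenever a step of the first phase starts after $n$ queries,
$$\Phi\le O(1)-(1-\delta)n.\tag{9}$$

Let $j_e$ be the number of balanced blocks on $e$. A block on $e$ starts only if some alive shadow lacks $e$. So $j_eb\le4r+b$, and these blocks have total length at most $\ell(4r+b)\le\varepsilon L+O(1)$. The scores of alive shadows are therefore bounded below, and (9) shows that the phase ends. Since $\log w\ge\varepsilon L$, Lemma 6(b) gives
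$$Z_{e,z}=O\big(w\,x^{-(1-\delta)j_eb}\big).\tag{10}$$

**The state after the first phase.** Let $n_1$ be the length of the phase, and let $n'_G$ be the part of $n_G$ due to the edges of $\mathcal M_G$. We claim that
$$\sum_{G\text{ alive}}q^{-|V(G)|}\,x^{-cy_G-n'_G-4\varepsilon m(G)L}=O\big(x^{-(1-\delta)n_1}\big).\tag{11}$$

Consider the moment before the last step, whose length is $O(1)$. The distribution proportional to $x^{u_G}$ on the alive shadows other than $F_0$ belongs to $P$. By (9), these shadows satisfy $\sum x^{u_G}=O(x^{-(1-\delta)n_1})$.

Suppose that $G=F_0$ is alive too. Every other alive shadow strictly contains $G$. So $m(G)\ge1$, and some alive $G'\ne G$ has $m(G')=m\le m(G)$. It has at most $m(G)$ additional edges. By (6) and (8),
$$\begin{aligned}\eta(u_G-u_{G'})&\le\eta\,\ell\,m(G)\log q+\eta\,c_{G'}r+\eta\,(n_{G'}-n_G)\\&\le(\varepsilon+2\varepsilon^2+\varepsilon^2)\,m(G)L+O(1).\end{aligned}$$
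The distribution with probabilities $1-\eta$ on $G$ and $\eta$ on $G'$ belongs to $P$. So (9) gives $u_G-2\varepsilon m(G)L\le O(1)-(1-\delta)n_1$.

Scores only decrease. Hence, at the end of the phase,
$$\sum_{G\text{ alive}}x^{u_G-2\varepsilon m(G)L}=O\big(x^{-(1-\delta)n_1}\big).$$
For alive $G$ we have $(c_G-c)y_G\le\varepsilon m(G)L$ and $n_G-n'_G\le\varepsilon m(G)L+O(1)$. This proves (11).

**The second phase.** For a hypergraph $H$ with an alive shadow $G$, put
$$r_H=r-y_G-\sum_{e\in\mathcal M_G}\sum_{z\in e}f_{e,z}\big(\text{pivot of }(H,e,z)\big),\qquad c_H=c+(1-5\varepsilon)\,d(H)/\beta.\tag{12}$$
The subtracted terms count lies in disjoint sets of queries. So at most $r_H$ lies remain if $H$ is hidden. We apply Alg. 1 to those $H$ with $r_H\ge0$. To use Lemma 5, we must show that every core of this family satisfies $\sum\nu_H/c_H<1$. There are two ways in which the first phase can have ended.

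*Case A: only one shadow $G$ is alive, and $m=m(G)\le m_1$.* By (6) and (8), all prices are at least $a(m+1)^\rho$. It suffices to show that a core has weight $W=O_\ell((m+1)^\rho)$.

Assume $W\ge4(\ell+1)$, and take $F$ from Lemma 1. Each edge of $F$ belongs to hypergraphs of total weight at least $3W/4$. Say that an edge lies *over* $e\in\mathcal M_G$ if it is contained in the union of the cells of $e$. Every $H$ has an edge over each such $e$, and all these edges have size $\ell$, because $e$ is a minimal image. Hence $F$ has $i_e\ge1$ edges over $e$, all of size $\ell$. Let $i_0$ be the number of its remaining edges.

Apart from one edge over each $e\in\mathcal M_G$, a hypergraph $H$ has at most $m$ edges. Averaging over the core gives
$$\sum_{e:\ i_e\ge2}\Big(\frac34i_e-1\Big)+\frac34i_0\le m.$$
Call an edge of $F$ *lone* if it is the only one over its $e$. The lone edges form a matching. Since $\frac34i-1\ge i/4$ for $i\ge2$, there are at most $4m$ other edges.

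Suppose that no edge of $H$ is independent in $F$. Then $H$ contains every lone edge, and $H=F$ if it also contains the other edges of $F$. By Lemma 1(b), Lemma 1(c) and Lemma 3(a),
$$W\le\chi_\ell(F)+4m(\ell+1)+1=O_\ell((m+1)^\rho).$$

*Case B: every alive shadow has $m(G)>m_1$.* This occurs only for $\ell\ge3$. By (8), all $H$ have $d(H)>\alpha s$, and so
$$c_H\ge(1+\varepsilon)K\,d(H)/k\ge\alpha K/\ell.$$
As $s=o(K)$, weight $O_\ell(s)$ contributes only $o(1)$ to $\sum\nu_H/c_H$. Here $o(1)$ refers to $s\to\infty$, uniformly in $t$ and $\tau$.

By Lemma 1(d), it remains to consider the hypergraphs $H\supseteq F$. They satisfy $|V(H)|\le|V(F)|+\ell(s-|F|)$, so $d(H)\ge d_F$. By Lemma 3(b),
$$\sum_H\frac{\nu_H}{c_H}\le\frac{(d_F/k+o(1))K}{(1+\varepsilon)K\max(d_F/k,\ \alpha/\ell)}+o(1)\le\frac1{1+\varepsilon}+o(1)<1.$$

**Counting the queries.** Fix an alive shadow $G$, a value $d=d(H)$, and the $j=\ell|\mathcal M_G|$ pivots in (12). These pivots are distinct active vertices. There are $O(q^{k-d-|V(G)|}w^{k-j})$ hypergraphs with these data: we choose the remaining cells, then the remaining active vertices, then the edges.

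Sum over the pivots using (10), and note that $(c_H-c)r_H\le(1-5\varepsilon)dL$. The pair $(G,d)$ then contributes to $\sum x^{c_Hr_H}$ at most
$$O\Big(q^{k-d-|V(G)|}\,w^k\,x^{\,c(r-y_G)-(1-\delta)n'_G+(1-5\varepsilon)dL}\Big).$$
We have $(qw)^k=O(t^k)$, $q^{-d}\le x^{-(1-\varepsilon)dL}$, $m(G)\le d\le k$ and $n'_G\le n_1$. Summing over $G$ and $d$ and applying (11) gives
$$\log\sum_Hx^{c_Hr_H}\le kL+cr-(1-2\delta)n_1+O(1).$$
By Lemma 5, the length $n_2$ of the second phase satisfies
$$(1-2\delta)(n_1+n_2)\le kL+cr+O(1).$$
This is (7), and Theorem 3 is proved. $\square$
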